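# A SHORTER PROOF OF THE LIMIT THEOREM FOR WEIGHTED AVERAGE QUANTILE DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted average quantile derivative (AQD) averages the slope of a conditional quantile function over the covariates. Lee (2022, *Econometric Theory* 38, 497–535) gives a root-$n$ expansion and a Gaussian process limit for a stochastically trimmed kernel estimator of it. We give a shorter proof for known weighting functions, with the same bandwidth rates, influence function and bias. It needs neither U-process theory nor a Bahadur representation on expanding sets. We make explicit the smoothness, boundedness and trimming conditions that the original argument uses without listing. For the AQD these include convexity of the retained region, which cannot simply be deleted. For the density weight, we show that the published conditions for the uniform result are incompatible, and we obtain the expansion under conditions that can be met.

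## 1. INTRODUCTION

Let $Q(\tau|X)$ be the conditional $\tau$-quantile of an outcome $Y$ given covariates $X\in\mathbb R^d$ with density $f$. The *weighted average quantile derivative* is

$$\beta_W(\tau)=\mathbb E[\nabla Q(\tau|X)W(X)].\tag{1}$$

Integration by parts turns it into a *weighted average quantile response*,

$$\beta_\phi(\tau)=\mathbb E[Q(\tau|X)\phi(X)],\tag{2}$$

with $\phi=-\nabla(Wf)/f$. The main result of Lee (2022), stated there as Theorems 3–5, is that a trimmed sample analog of (2) is asymptotically linear uniformly in $\tau$.

Our proof rests on three observations. First, one elementary inequality, symmetric in the true and estimated quantiles, both locates the estimator and determines which observations are trimmed. Second, the U-statistics that arise are differentiable in the scalar $\tau$, so a variance calculation controls their degenerate parts uniformly. Third, one exact identity separates the estimated weight from the estimated quantile, so all the estimators can be treated together.

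The estimators, influence functions and bias formulas are due to Lee (2022). That paper builds on Powell, Stock, and Stoker (1989) for means and on Chaudhuri, Doksum, and Samarov (1997) for quantiles with fixed trimming. Its proof, the only one we know for these estimators, adapts the rates of Hansen (2008), derives a uniform Bahadur representation, applies the U-process theory of Sherman (1994) three times, and treats trimming separately.

We keep the classical plan of linearizing and then projecting. Viewing the quantile remainder as a local oscillation goes back to Bahadur (1966). Our projection lemma combines Lemma 3.1 of Powell et al. (1989) with the familiar one-dimensional Sobolev inequality. The margin around the trimming level comes from Lavergne and Vuong (1996).

Section 2 defines the estimators. Section 3 states the results, and Remark 1 lists the ways in which our hypotheses make the published ones explicit. The proofs are in the Appendix.

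## 2. ESTIMATION

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. with a joint density. Write $F(y|x)$ and $f_Y(y|x)$ for the conditional distribution function and density. Let $\mathcal X=\{f>0\}$ and $\mathcal T=[\varepsilon,1-\varepsilon]$, where $0<\varepsilon<1/2$. Put

$$q_\tau(x)=Q(\tau|x),\qquad H(x,y)=f(x)F(y|x),\qquad p_\tau(x)=f(x)f_Y(q_\tau(x)|x),$$

$$m(x)=\inf_{\tau\in\mathcal T}f_Y(q_\tau(x)|x),\qquad p=fm=\inf_{\tau\in\mathcal T}p_\tau .$$

A prime on a function denotes a derivative in $y$.

Let $K_h=h^{-d}K(\cdot/h)$ be a product kernel of order $\nu$, and let $G(y)=\int_{-\infty}^y g$. Define

$$\hat H_i(y)=\frac1{n-1}\sum_{j\ne i}K_h(X_i-X_j)\,G\Big(\frac{y-Y_j}{h_0}\Big),\qquad \hat Q_i(\tau)=\inf\Big\{y:\frac{\hat H_i(y)}{\hat H_i(\infty)}\ge\tau\Big\}.$$

The trimming indicator is $\hat I_i(\tau)=\mathbf 1\{\hat H_i'(\hat Q_i(\tau))\ge\delta\}$, taken to be zero if $\hat H_i(\infty)=0$. Here $\delta=\delta_n$ is positive and bounded. All results also hold with $\inf_\tau\hat I_i(\tau)$ in place of $\hat I_i(\tau)$. The estimator is

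$$\hat\beta(\tau)=\frac1n\sum_{i=1}^n\hat Q_i(\tau)\,\hat\phi_i\,\hat I_i(\tau).$$

Let $\hat f_i$ and $\nabla\hat f_i$ be the leave-one-out estimators of $f(X_i)$ and $\nabla f(X_i)$, based on a product kernel $\tilde K_{h_1}$ of order $\nu_1$. There are three cases.

- **(K) Known $\phi$.** Here $\hat\phi_i=\phi(X_i)$. Set $W=0$ and $\theta=0$, and omit all terms involving $h_1$.
- **(W) Weighted AQD.** Here $\hat\phi_i=-\nabla W(X_i)-W(X_i)\nabla\hat f_i/\hat f_i$. Set $\theta=1$.
- **(D) Density-weighted AQD,** $\mathbb E[f\nabla q_\tau]$. Here $\hat\phi_i=-2\nabla\hat f_i$. Set $W=2f$ and $\theta=0$.

In the last two cases, $\phi=-\nabla W-\theta W\nabla f/f$.

## 3. ASYMPTOTIC PROPERTIES

The functions $H$, $\phi$ and $W$ are zero off $\mathcal X$, and $0/0=0$.

**Assumption 1.**

(i) $Y$ takes values in an interval $\mathcal Y$, and $F',F'',F'''$ are bounded on $\mathcal X\times\mathcal Y$. Write $C_0=\sup f_Y$.

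(ii) The $x$-derivatives of $H$ of orders $0,\dots,\nu$ are bounded and uniformly continuous on $\mathbb R^d$, uniformly in $y\le\infty$. The function $q_\tau(x)$ is bounded on $\mathcal X\times\mathcal T$.

(iii) In cases (W) and (D), the derivatives of $f$ up to order $\nu_1+1$ are bounded and uniformly continuous on $\mathbb R^d$. Also, $W$ and $q_\tau$ are $C^1$ on $\mathcal X$, and $\nabla q_\tau$ is bounded on $\mathcal X\times\mathcal T$.

**Assumption 2 (Kernels).** The univariate factors of $K$ and $\tilde K$ are symmetric, Lipschitz and compactly supported, with leading moments $\kappa_\nu$ and $\tilde\kappa_{\nu_1}$. The function $g$ is symmetric and of bounded variation, with $\int g=1$ and $\int(1+v^2)|g(v)|dv<\infty$. Write $\kappa_g=\int v^2g(v)dv$.

Let $S=\{p\ge\delta'\}$. Here $\delta'\ge\delta$ is any sequence such that, with probability approaching one (w.p.a.1), no $X_i\in S$ is trimmed at any $\tau$. Under Assumption 3(i) below, Lemma 2 shows that $\delta'=(1+\eta)\delta$ qualifies for every $\eta>0$. Define

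$$N=nh^d,\qquad r=\sqrt{\frac{\log n}{N}},\qquad s=(nh_1^{d+2})^{-1/2},$$

$$\lambda=\delta+\inf_{\mathcal X}m,\qquad \varrho=\frac r\lambda+\frac r{\sqrt{h_0}}+r^{2/3},$$

$$M=1+\mathbb E\Big[\frac{\mathbf 1_S|\phi|}{p^3}\Big],\qquad \gamma=\frac{s|W|}{f}\Big(1+\frac{\theta h_1}{f}\Big)\mathbf 1\{4C_0f\ge\delta\}.$$

The function $\gamma$ measures the sampling error in $\hat\phi_i$. The next assumption collects what the proof uses. Corollary 1 derives it from Lee's rates.

**Assumption 3 (Bandwidths and trimming).**

(i) $h^\nu+h_0^2+h_1^{\nu_1}=O(n^{-1/2})$ and $\varrho+s=o(\delta)$.

(ii) $\mathbb E\big[(|\phi|^2+W^2)/p^2+|\phi|^2/(fm^3)+\theta|W\nabla f|/f^2\big]<\infty$.

(iii) $\mathbb E\big[(|\phi|+\gamma+n^{-1/2}|W|)\mathbf 1_{S^c}\big]=o(n^{-1/2})$.

(iv) $M(N^{-1}h_0^{-1/2}+r^{5/3})+\mathbb E[\mathbf 1_S\gamma/p]\,(N^{-1/2}+\theta sh_1)=o(n^{-1/2})$.

### 3.1. Conditional Quantile Function

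We need only an average of the linearization errors. Let

$$L_i=\frac{\tau\hat H_i(\infty)-\hat H_i(q_\tau(X_i))}{p_\tau(X_i)},\qquad R_i=\hat Q_i(\tau)-q_\tau(X_i)-L_i .$$

**THEOREM 1 (Average remainder).** *Under Assumptions 1, 2 and 3(i), if $\mathbb E|\phi|^2<\infty$, then*

$$\sup_{\tau\in\mathcal T}\frac1n\sum_{i:X_i\in S}|\phi(X_i)R_i|=O_p\big(M(N^{-1}h_0^{-1/2}+r^{5/3})\big).$$

### 3.2. Weighted Average Quantile Response

Let $\mathcal D=(\kappa_\nu/\nu!)\sum_k\partial_{x_k}^\nu$ and $\mathcal D_1=(\tilde\kappa_{\nu_1}/\nu_1!)\sum_k\partial_{x_k}^{\nu_1}$. Define

$$\begin{aligned}\mathrm{Bias}(\tau)={}&-\mathbb E\Big[\frac{\phi}{p_\tau}\Big\{h^\nu\mathcal D(H-\tau f)+\frac{h_0^2\kappa_g}{2}H''\Big\}\Big|_{y=q_\tau(X)}\Big]\\&-h_1^{\nu_1}\,\mathbb E\Big[\frac{q_\tau W}{f}\Big\{\mathcal D_1\nabla f-\theta\frac{\nabla f}{f}\mathcal D_1f\Big\}\Big].\end{aligned}$$

By the Leibniz rule and $F(q_\tau(x)|x)=\tau$, this equals Lee's bias in each case. Put $v_\tau=q_\tau\phi$ in case (K) and $v_\tau=W\nabla q_\tau$ otherwise. Let

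$$\psi_\tau(x,y)=\frac{\phi(x)}{f_Y(q_\tau(x)|x)}\big(\tau-\mathbf 1\{y\le q_\tau(x)\}\big).$$

**THEOREM 2 (Asymptotic linearity).** *Under Assumptions 1–3, uniformly in $\tau\in\mathcal T$,*

$$\sqrt n\big(\hat\beta(\tau)-\beta_\phi(\tau)-\mathrm{Bias}(\tau)\big)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_\tau(Z_i)+v_\tau(X_i)-\mathbb Ev_\tau\big)+o_p(1).$$

*This process converges weakly in $\ell^\infty(\mathcal T)$ to a centered Gaussian process. For $\tau_1\le\tau_2$, its covariance is*

$$\tau_1(1-\tau_2)\,\mathbb E\Big[\frac{\phi\phi^\top}{f_Y(q_{\tau_1}|X)f_Y(q_{\tau_2}|X)}\Big]+\operatorname{Cov}(v_{\tau_1},v_{\tau_2}).$$

*The bias may be omitted if $h^\nu+h_0^2+h_1^{\nu_1}=o(n^{-1/2})$.*

**COROLLARY 1 (Lee's Theorems 3 and 5).** *Let Assumptions 1 and 2 hold, let $h^\nu+h_0^2+h_1^{\nu_1}=O(n^{-1/2})$, and let*

$$\mathbb E[|q_\tau\phi|\mathbf 1_{S^c}]=o(n^{-1/2})\quad\text{for each }\tau\in\mathcal T.\tag{3}$$

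*Then Assumption 3, and hence Theorem 2, holds in each of the following situations.*

*(a) In case (K), $\phi$ is bounded, $\delta^4nh^{2d}h_0\to\infty$ and $\delta^6nh^{2d}\to\infty$.*

*(b) In case (W), $W$ and $\nabla W$ are bounded, $\mathbb E[W^2|\nabla f|^2/f^4]<\infty$, $S$ is convex, and*

$$\delta^6nh^{2d}h_0,\quad\delta^8nh^{2d},\quad nh_1^{2d+2},\quad\delta^4nh^dh_1^{d+2},\quad\delta^6nh^dh_1^d\ \longrightarrow\ \infty .$$

*In (b), convexity may be replaced by $\mathbb E[|W|f\mathbf 1_{S^c}]=o(n^{-1/2})$.*

The rates in (b) are exactly those of Lee's Assumption 4. Those in (a) follow from condition (ii) of Lee's Theorem 3, read with the remainder bound to which that condition refers.

The hypotheses of Lee's Theorem 4, for the density weight, cannot hold over all of $\mathcal T$.

**PROPOSITION 1 (Density weight).** *Let Assumption 1 hold and put $B_n=\{\sup_\tau p_\tau<\delta\}$. If $\int_{B_n}|q_\tau\nabla f|f=o(n^{-1/2})$ for $\tau=\varepsilon$ and $\tau=1-\varepsilon$, then $n\delta^4\to0$. For vanishing bandwidths, this contradicts the requirement $\delta^4nh^{2d}h_0\to\infty$ in Lee's Assumption 3.*

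**Remark 1 (Conditions made explicit).** The following conditions are used in Lee (2022), although not all appear in the theorem statements.

1. The proofs Taylor-expand $f$ over whole kernel windows. They also treat $Q$, the known weights and lower-order derivatives as bounded.
2. They differentiate $g$ and apply the kernel conditions of Hansen (2008) to it. We ask only for bounded variation.
3. The trimming condition is used on the complement of $S$, although Lee's $B_n$ is printed with a supremum over $\tau$. The proof of Lee's Lemma 4 uses it at a level $\delta+\epsilon_n$, which is an admissible $\delta'$. When $\delta\propto n^{-b}$ the margin costs nothing, since (3) at level $\delta$, applied at a proportionally smaller sample size, gives (3) at level $2\delta$.
4. Lee's Section 4.1 and footnote 4 take $S$ to be a ball. We use only convexity, and only in Corollary 1(b). The example at the end of Appendix B shows that some such condition is needed.

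**Remark 2 (Case (D) is not vacuous).** Let $X$ be standard normal and $Y=\mu(X)+U$. Suppose $U$ is an independent standard normal variable, and $\mu$ and all its derivatives are bounded. Then $\inf m>0$ and Assumption 3(ii) holds. Take

$$\delta=n^{-0.27},\quad\delta'=2\delta,\quad h^d=h_1^{d+2}=n^{-1/20},\quad h_0=n^{-1/4},\quad\nu=10d,\quad\nu_1=10(d+2).$$

Up to logarithms, $r$ and $s$ are $n^{-0.475}$, $M$ is $\delta^{-1}$, $\mathbb E[\mathbf 1_S\gamma/p]$ is $s$, and the expectation in 3(iii) is $\delta^2$. Hence Assumption 3 holds.

## 4. CONCLUSION AND OUTLOOK

Under the stated conditions, the limit theory for these estimators follows from an inversion inequality, a variance bound and standard results on sums of random variables. We have not revisited Lee's results on the conditional quantile process, the rescaled estimator, variance estimation or bandwidth choice. Proposition 1 shows that the usual trimming-bias condition for the density weight forces $\delta=o(n^{-1/4})$. A data-driven rule in that range would be useful.

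## APPENDIX

We begin with notation, standard facts and three lemmas. Appendices A and B prove the results of Section 3. Appendix C proves the lemmas.

**Notations.** The symbol $\lesssim$ hides constants free of $n,i,x,y,\tau$. Let $\mathbf X=(X_1,\dots,X_n)$ and $\mathbb G_n=\sqrt n(P_n-P)$. In a term indexed by $i$, functions of $x$ are evaluated at $X_i$. Note that $f,m,p,\lambda$ are bounded, $p_\tau\le C_0f$, and $m\gtrsim\lambda$ on $S$. By Assumption 3(i), each bandwidth is at most a negative power of $n$.

Write $\bar u(y)=\int g(v)u(y-h_0v)dv$. Let $\mathcal Y_0$ consist of the points at distance at least $\varepsilon/(2C_0)$ from $\mathbb R\setminus\mathcal Y$. Off $\mathcal Y_0$ we have $|F(y|x)-\tau|\ge\varepsilon/2$, so $q_\tau\in\mathcal Y_0$. Taylor's theorem gives

$$\begin{aligned}&|\bar H-H|\lesssim h_0f,\qquad|\bar H'|\lesssim f&&\text{on }\mathbb R,\\&\bar H=H+\tfrac12h_0^2\kappa_gH''+o(h_0^2),\qquad\bar H'=H'+O(h_0^2)&&\text{on }\mathcal Y_0.\end{aligned}\tag{4}$$

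**Standard facts.**

**(F1)** A class with envelope $U$ is of VC type if its $L^2$ covering numbers at radius $\eta\|U\|_2$ are polynomial in $1/\eta$, uniformly over measures. For such a class,

$$\mathbb E\sup_u|\mathbb G_nu|^4\lesssim\mathbb E(P_nU^2)^2$$

(van der Vaart and Wellner, 1996, Theorem 2.14.1). If also $U\lesssim1$, $\sup_uPu^2\lesssim b$ and $nb\ge\log n$, then

$$\mathbb E\sup_u|\mathbb G_nu|\lesssim\sqrt{b\log n}$$

(Chernozhukov, Chetverikov, and Kato, 2014, Corollary 5.1). Translates and dilates of a function of bounded variation are of VC type, as are products of such classes (Nolan and Pollard, 1987; Pakes and Pollard, 1989).

**(F2)** Suppose the families $(u_{n,\tau})_{\tau\in\mathcal T}$ have envelopes with uniformly integrable squares, and $u_{n,\tau}\to u_\tau$ in $L^2(P)$ for each $\tau$. Suppose also that, for all intervals $J\subset\mathcal T$,

$$\Big\|\sup_{\tau_1,\tau_2\in J}|u_{n,\tau_1}-u_{n,\tau_2}|\Big\|_{L^2(P)}\lesssim|J|^{1/4}.$$

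Then $\mathbb G_nu_{n,\tau}$ converges weakly to a tight centered Gaussian process with the covariance of $u_\tau$. This follows from Theorem 19.28 of van der Vaart (1998), since the bracketing numbers are $O(\eta^{-4})$.

**(F3)** If $\xi_i\in[0,b_i]$ have a dependency graph with all degrees below $D$, then

$$P\Big(\sum_i(\xi_i-\mathbb E\xi_i)\ge t\Big)\le\exp\Big(-\frac{2t^2}{D\sum_ib_i^2}\Big)$$

(Janson, 2004, Theorem 2.1).

**(F4)** On an interval of length bounded below, $|u|\le a\lesssim1$ and $|u^{(k)}|\lesssim1$ imply $|u'|\lesssim a^{1-1/k}$ (Landau–Kolmogorov). A nonnegative function $u$ on $\mathbb R^d$ with bounded Hessian satisfies $|\nabla u|^2\lesssim u$ (Glaeser).

Lemmas 1 and 2 use Assumptions 1, 2 and 3(i). Let $\hat H_i^0$ be $\hat H_i$ with $\mathbf 1\{Y_j\le y\}$ in place of the factor $G$. Put

$$e_i=N^{-1/2}+\sup_y|\hat H_i^0(y)-H(X_i,y)|,\qquad D_i=\hat H_i'-\mathbb E[\hat H_i'|\mathbf X].$$

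Since $\hat H_i=\overline{\hat H_i^0}$, we have $|\hat H_i-\bar H|\lesssim e_i$. Call $i$ and $j$ neighbors if the supports of $K_h(X_i-\cdot)$ and $K_h(X_j-\cdot)$ meet. Let $N_*$ be the largest number of neighbors of an index, itself included.

**LEMMA 1 (Kernel errors).**

*(a) $\mathbb E[e_i^4|X_i]\lesssim N^{-2}$, $\mathbb E\max_ie_i\lesssim r$ and $N_*=O_p(N)$.*

*(b) Uniformly in $i$ and $y$, $D_i=O_p(r/\sqrt{h_0})$ and $\hat H_i'=\bar H'+D_i+O_p(r^{2/3})$.*

*(c) In cases (W) and (D), the root mean squared errors of $\nabla\hat f_i$ and $\hat f_i$ given $X_i$ are $\lesssim s$ and $\lesssim sh_1$, respectively. Also, $\max_i|\hat f_i-f|=o_p(\delta)$.*

**LEMMA 2 (Inversion and trimming).** *Consider the pairs $(i,\tau)$ with $p_\tau(X_i)\ge\delta$ or $\hat I_i(\tau)=1$. W.p.a.1, all of them satisfy*

$$\hat Q_i\in\mathcal Y_0,\qquad\hat H_i(\hat Q_i)=\tau\hat H_i(\infty),\qquad|\hat Q_i-q_\tau|\lesssim\frac{e_i}{\max(p_\tau,\delta)}\lesssim1 .$$

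*Uniformly over these pairs, $\hat H_i'(\hat Q_i)=p_\tau+O_p(\varrho)$.*

**LEMMA 3 (Projection).** *Let $a_\tau(x,z)$, which may depend on $n$, be absolutely continuous in $\tau$, with*

$$\int_{\mathcal T}\mathbb E\big[|a_\tau(X_1,Z_2)|^2+|\partial_\tau a_\tau(X_1,Z_2)|^2\big]d\tau=o(n).\tag{5}$$

*Put $A_i=(n-1)^{-1}\sum_{j\ne i}a_\tau(X_i,Z_j)$ and $\pi_\tau(z)=\mathbb Ea_\tau(X,z)$. Then, uniformly in $\tau$,*

$$n^{-1/2}\sum_i(A_i-\mathbb E[A_i|X_i])=\mathbb G_n\pi_\tau+o_p(1).$$

### A. Proof of Theorem 1 in Section 3.1

For $X_i\in S$, Lemma 2 gives the exact identity

$$p_\tau R_i=\int_{q_\tau}^{\hat Q_i}\big(p_\tau-\hat H_i'(y)\big)dy.$$

Since $H'$ is Lipschitz on $\mathcal Y$, Lemmas 1 and 2 and (4) imply

$$|R_i|\lesssim\frac{e_i^2}{p^3}+\frac{O_p(r^{5/3})}{p^2}+\frac1p\Big|\int_{q_\tau}^{\hat Q_i}D_i\Big|.\tag{6}$$

By Markov's inequality, the first two terms contribute $O_p(M(N^{-1}+r^{5/3}))$ to the average.

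Let $\sigma=(Nh_0)^{-1/2}$. The last term is at most $e_ip^{-2}O_p(\sigma\sqrt{\log n})$. This already proves the theorem up to a factor $\sqrt{\log n}$. We now remove that factor, because Lee's Assumption 4 contains no logarithms.

The same bound suffices for observations with $p<1/\log n$, since $p^{-2}\le p^{-3}/\log n$ there. For the others, put

$$w_i=\frac{|\phi|}{p^2}\mathbf 1\Big\{X_i\in S,\ p\ge\frac1{\log n}\Big\},\qquad\ell_i=\frac{N^{-1/2}}p,$$

$$\xi_i(\tau)=\int\min\Big\{\frac{|D_i(q_\tau+\ell_iu)|}{\sigma},\ \log n\Big\}\frac{du}{1+u^2}.$$

The truncation is inactive w.p.a.1, and $1+|\hat Q_i-q_\tau|^2/\ell_i^2\lesssim Ne_i^2$. The remaining contribution of the last term in (6) is therefore at most a constant times

$$\sigma N^{-1/2}\cdot\frac1n\sum_iw_i(Ne_i^2)\,\xi_i(\tau).$$

By Cauchy–Schwarz and Lemma 1(a), it suffices to show that

$$\sup_\tau\frac1n\sum_iw_i\xi_i(\tau)^2=O_p(M).\tag{7}$$

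Condition on $\mathbf X$. The $Y_j$ are then independent with bounded densities, so $\mathbb E[D_i(y)^2|\mathbf X]\lesssim\sigma^2N_*/N$. Hence the conditional mean of the average in (7) is $O_p(M)$, uniformly in $\tau$.

The neighbor relation is a dependency graph for the $\xi_i$, and $\sum_iw_i^2=O_p(n\log^4n)$. By (F3), at any fixed $\tau$ the average exceeds its conditional mean by more than 1 with conditional probability at most $\exp(-1/t_n)$. Here $t_n=O_p(h^d\log^8n)$ does not depend on $\tau$. A union bound therefore covers a grid of mesh $1/n$.

Finally, substitute $y=q_\tau+\ell_iu$ and differentiate the weight $1/(1+u^2)$. Since $|\partial_\tau q_\tau|\le1/m$, this shows that $\xi_i$ has Lipschitz constant $\lesssim\sqrt N\log n$. So the grid suffices for (7). ∎

### B. Proofs of the Results in Section 3.2

**Proof of Theorem 2.** Choose a $C^1$ function $\chi_0$ with values in $[0,1]$, equal to 0 on $[0,1/4]$ and to 1 on $[1/2,\infty)$. Put $\chi=\chi_0(C_0f/\delta)$. Then $\chi$ has compact support in $\mathcal X$ and equals 1 near $S$.

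Assumption 3(iii) implies $P(X\notin S,\ |\phi|+|W|>0)\to0$. This lets us remove $\mathbf 1_S$ and $\chi$ by dominated convergence. By Assumption 3(ii), $\phi$ and $W$ vanish almost everywhere on $\{p=0\}$.

*Step 1 [Linearization].* Define

$$\zeta_i=-\frac Wf\Big\{(\nabla\hat f_i-\nabla f)-\theta(\hat f_i-f)\frac{\nabla f}f\Big\}.$$

In all three cases we have the exact identity $\hat\phi_i-\phi=\zeta_i(f/\hat f_i)^\theta$. On $\{4C_0f\ge\delta\}$, Lemma 1(c) gives $\mathbb E[|\zeta_i|^2|X_i]\lesssim\gamma^2$ and, w.p.a.1, $\hat f_i\ge f/2$. Write

$$\hat Q_i\hat\phi_i\hat I_i=q_\tau\phi+\mathbf 1_S\phi L_i+\chi q_\tau\zeta_i+\rho_i.\tag{8}$$

By Lemma 2, w.p.a.1 every retained observation has $C_0f\ge p_\tau\ge\delta/2$ and bounded $\hat Q_i$. Off $S$ we therefore have

$$|\rho_i|\lesssim|\phi|+|\zeta_i|\mathbf 1\{4C_0f\ge\delta\}.$$

These terms average to $o_p(n^{-1/2})$ by Assumption 3(iii).

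On $S$ we have $\hat I_i=\chi=1$, so

$$\rho_i=\phi R_i+(\hat Q_i-q_\tau)(\hat\phi_i-\phi)+q_\tau(\hat\phi_i-\phi-\zeta_i).$$

The last two terms are $\lesssim|\zeta_i|(e_i+\theta|\hat f_i-f|)/p$. This bound is free of $\tau$, and its mean given $X_i$ is $\lesssim(\gamma/p)(N^{-1/2}+\theta sh_1)$. Theorem 1 and Assumption 3(iv) now give $\sup_\tau n^{-1}\sum_i|\rho_i|=o_p(n^{-1/2})$.

*Step 2 [Bias].* The function $\mathcal DH$ is uniformly continuous in $y$, because it is a uniform limit of difference quotients in $x$ that are Lipschitz in $y$. Taylor's theorem and (4) give, uniformly in $X_i$ and $y\in\mathcal Y_0\cup\{\infty\}$,

$$\mathbb E[\hat H_i(y)|X_i]=H+h^\nu\mathcal DH+\tfrac12h_0^2\kappa_gH''+o(n^{-1/2}).$$

Likewise, the conditional biases of $\hat f_i$ and $\nabla\hat f_i$ are $h_1^{\nu_1}\mathcal D_1f$ and $h_1^{\nu_1}\mathcal D_1\nabla f$, up to $o(n^{-1/2})$.

Insert these expansions into $\phi L_i$ and $q_\tau\zeta_i$. The coefficients of $h^\nu$, $h_0^2$ and $h_1^{\nu_1}$ are continuous in $\tau$. They are dominated by a multiple of the integrable function $|\phi|/p+|W|/f+\theta|W\nabla f|/f^2$. The uniform law of large numbers gives

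$$\frac1n\sum_i\mathbb E[\mathbf 1_S\phi L_i+\chi q_\tau\zeta_i\,|X_i]=\mathrm{Bias}(\tau)+o_p(n^{-1/2}).\tag{9}$$

*Step 3 [Projection].* Up to functions of $X_i$, which centering removes, the two linear terms in (8) are leave-one-out averages of

$$a^1_\tau(x,Z_j)=\frac{\mathbf 1_S\phi}{p_\tau}(x)\,K_h(x-X_j)\Big\{\tau-G\Big(\frac{q_\tau(x)-Y_j}{h_0}\Big)\Big\},$$

$$a^2_\tau(x,Z_j)=-\frac{\chi q_\tau W}f(x)\Big\{\nabla\tilde K_{h_1}(x-X_j)-\theta\tilde K_{h_1}(x-X_j)\frac{\nabla f}f(x)\Big\}.$$

We have $|\partial_\tau q_\tau|\le1/m$ and $|\partial_\tau(1/p_\tau)|\lesssim1/(pm^2)$. Since the joint density is bounded, the left side of (5) for these two kernels is at most a constant times, respectively,

$$h^{-d}(\lambda^{-4}+\lambda^{-2}h_0^{-1})\,\mathbb E\frac{|\phi|^2}{p^2}\qquad\text{and}\qquad ns^2\Big(1+\frac{h_1^2}{\delta^2}\Big)\mathbb E\frac{W^2}{p^2}.$$

Both are $o(n)$ by Assumption 3(i)–(ii), so Lemma 3 applies. A change of variables for $a^1$ and an integration by parts for $a^2$ give the projections

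$$\pi^1_\tau(x,y)=\iint K(u)g(v)\,(\mathbf 1_S\psi_\tau)(x+hu,y+h_0v)\,du\,dv,$$

$$\pi^2_\tau=\tilde K_{h_1}*V_\tau,\qquad V_\tau=\chi(v_\tau-q_\tau\phi)+q_\tau W\nabla\chi.$$

Together with (8) and (9), this yields

$$\sqrt n(\hat\beta-\beta_\phi-\mathrm{Bias})=\mathbb G_n(q_\tau\phi+\pi_\tau^1+\pi_\tau^2)+o_p(1).\tag{10}$$

*Step 4 [Weak convergence].* We check the three conditions of (F2).

*Envelopes.* Let $\Lambda=|\phi|m^{-3/2}+|W|f^{-1/2}m^{-1}$, which lies in $L^2(dx)$ by Assumption 3(ii). By (F4), $|W\nabla\chi|\lesssim|W|f^{-1/2}\mathbf 1_{S^c}$. Hence $\psi_\tau$, $v_\tau$, $q_\tau\phi$ and $V_\tau$ are all $\lesssim\Lambda$. The projections are dominated by multiples of $|K_h|*\Lambda$ and $|\tilde K_{h_1}|*\Lambda$. These converge in $L^2(dx)$, so their squares are uniformly integrable under $P$.

*Oscillations.* Let $\tau$ range over an interval of length $t$. Then $q_\tau$ varies by at most $t/m$, and $1/f_Y(q_\tau|x)$ varies by

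$$\lesssim\min(1/m,\ t/m^3)\le t^{1/4}m^{-3/2}.$$

In cases (W) and (D), differentiating $H(x,q_\tau(x))=\tau f(x)$ gives

$$\nabla q_\tau=\frac{\tau\nabla f-\nabla_xH(x,q_\tau)}{p_\tau}.$$

By (F4), applied in $x$ to $H(\cdot,y_1)-H(\cdot,y_2)$, the function $\nabla_xH$ is Hölder of order $1/2$ in $y$. So the bounded function $\nabla q_\tau$ varies by

$$\lesssim\min\big(1,\ t^{1/2}/(mp)\big)\le t^{1/4}f^{-1/2}m^{-1}.$$

Thus each of the four families oscillates by at most a constant times

$$t^{1/4}\Lambda(x)+\frac{|\phi(x)|}{m(x)}\mathbf 1\{y\in J_x\},$$

where $J_x$ is an interval of length at most $t/m(x)$. Because $f$ and $f_Y$ are bounded, every translate of this function has $L^2(P)$ norm $\lesssim t^{1/4}$. Minkowski's inequality transfers the bound to $\pi^1$ and $\pi^2$.

*Limits.* Fix $\tau$. Dominated convergence gives $\mathbf 1_{S^c}\Lambda\to0$ and $V_\tau\to v_\tau-q_\tau\phi$ in $L^2(dx)$. Since $P$ has a bounded density, translation is continuous in $L^2(P)$ on functions dominated by $\Lambda$. Hence $\pi^1_\tau\to\psi_\tau$ and $\pi_\tau^2\to v_\tau-q_\tau\phi$ in $L^2(P)$.

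Apply (F2) to $q_\tau\phi+\pi_\tau^1+\pi_\tau^2-\psi_\tau-v_\tau$, whose limit is zero. With (10), this proves the expansion. Applying (F2) to $\psi_\tau+v_\tau$ proves weak convergence. The covariance formula follows from $\mathbb E[\psi_\tau|X]=0$.

The same limits justify the passage from (1) to (2). Use $\int\nabla(\chi q_\tau Wf)=0$ and let $n\to\infty$. ∎

**Proof of Corollary 1.** Since $f_Y\le C_0$,

$$|q_\varepsilon|+|q_{1-\varepsilon}|\ge(1-2\varepsilon)/C_0.\tag{11}$$

So (3) gives $\mathbb E[|\phi|\mathbf 1_{S^c}]=o(n^{-1/2})$.

In (b), the function $u=Wf$ is Lipschitz and vanishes at infinity. If $S$ is convex and $x\notin S$, then in each coordinate direction one half-line from $x$ misses $S$. Hence

$$|u|\mathbf 1_{S^c}\le u_k:=\int|\partial_ku|\mathbf 1_{S^c}\,dx_k\quad\text{for each }k.$$

The Loomis–Whitney–Gagliardo inequality states that a nonnegative function bounded, for each $k$, by a function $u_k$ free of $x_k$ has $L^{d/(d-1)}$ norm at most $\prod_k\|u_k\|_1^{1/d}$. With Hölder's inequality, this gives

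$$\mathbb E[|W|f\mathbf 1_{S^c}]\le\|f\|_d\int_{S^c}|\nabla u|\lesssim\mathbb E[|\phi|\mathbf 1_{S^c}].$$

In both (a) and (b), therefore, $\omega=|\phi|+|W|f$ satisfies $\mathbb E[\omega\mathbf 1_{S^c}]=o(n^{-1/2})$. Also $\omega f$ is bounded.

This tail bound yields a moment bound. Let $k=3$ in (a) and $k=4$ in (b). Then $\delta^{-k}\lesssim\sqrt n\,h^d\lesssim n^{1/2-c}$ for some $c>0$. Put $b_j=\delta_{2^j}$ and take $j_0$ large. Splitting according to the first $j\ge j_0$ with $p\ge b_j$ gives

$$\mathbb E\frac\omega{p^k}\lesssim1+\sum_{j>j_0}b_j^{-k}\,\mathbb E[\omega\mathbf 1\{p<b_{j-1}\}]\lesssim1+\sum_j2^{-cj}<\infty.$$

Consequently $\mathbb E[(|\phi|+|W|)/p^3]<\infty$. We can now check Assumption 3.

(i) In both situations $\delta^4nh^{2d}h_0\to\infty$, so $r^2/(\delta^4h_0)=o(h^d\log n)=o(1)$. Hence $\varrho=o(\delta)$. In (b), we also have $s=o(\delta^2)$ and $sh_1=o(\delta^3)$.

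(ii) This follows from the moment bound, the boundedness of $\phi f$ and $W$, and the moment assumed in (b).

(iii) We have $\gamma\lesssim|W|f(s/\delta^2+sh_1/\delta^3)\lesssim\omega$. Dominated convergence gives $\mathbb E[|W|\mathbf 1_{S^c}]\to0$.

(iv) We have $M=O(1)$ and $\mathbb E[\gamma/p]=O(s)$. The assumed rates make $N^{-1}h_0^{-1/2}$, $sN^{-1/2}$ and $s^2h_1$ all $o(n^{-1/2})$. Finally, $N^2\gg n/h_0\gtrsim n^{5/4}$, so $r^{5/3}\lesssim n^{-25/48}\log n=o(n^{-1/2})$. ∎

**Proof of Proposition 1.** The set $B_n$ contains $\{C_0f<\delta\}$. By (11), $\int_{\{C_0f<\delta\}}|\nabla f|f=o(n^{-1/2})$.

Choose a ball on which $f\ge c>0$. Along each line parallel to the first axis that meets this ball, $f$ takes every value in $(0,c)$. Each such line contributes at least $\frac12\min(c,\delta/C_0)^2$ to the integral. By Fubini's theorem, $\delta^2=o(n^{-1/2})$. ∎

**Example (convexity cannot simply be deleted).** Let $d=1$, let $\delta$ be constant, as Lee allows, and let $Y$ be uniform on $[1,2]$ and independent of $X$. Then $p=f$ and $q_\tau=1+\tau$. Take a smooth positive $f$ that dips below $\delta$ on $(a,b)$, crossing that level with nonzero slope at $a$ and $b$.

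Let $W=w/f$, where $w$ is smooth, equals 1 near $[a,b]$, and is supported in a small neighborhood of $[a,b]$. Then $\phi=-\nabla w/f$ vanishes off $S$ when $\delta'=(1+\eta)\delta$ and $\eta$ is small. Take $h=h_1=n^{-1/20}$, $h_0=n^{-1/4}$ and $\nu=\nu_1=10$. All hypotheses of Corollary 1(b) hold except convexity and its stated alternative.

Repeat Steps 1–3 with $\mathbf 1\{f\ge\delta\}$ in place of both $\mathbf 1_S$ and $\chi$. By Lemma 2, w.p.a.1 this indicator differs from $\hat I_i$ only where $|f-\delta|\le n^{-0.3}$. Those observations contribute $O_p(n^{-0.3}s)=o_p((nh_1)^{-1/2})$.

The integration by parts in Step 3 now leaves the boundary term

$$q_\tau\{\tilde K_{h_1}(b-x)-\tilde K_{h_1}(a-x)\}/\delta$$

in $\pi^2_\tau$. Its variance is of exact order $1/h_1$, while the other parts of the projections are bounded. By the Lindeberg theorem, $\sqrt{nh_1}(\hat\beta(\tau)-\beta_W(\tau))$ has a nondegenerate normal limit. So root-$n$ consistency fails.

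### C. Proofs of the Lemmas

**Proof of Lemma 1.** Apply the second bound in (F1) to the full-sample kernel sums, indexed by $(x,y)$. Take $b=h^d$ for $\hat H^0$ and for the neighbor counts, $b=h^dh_0$ for $\hat H'$, and $b=h_1^d$ for $\hat f$. Leaving out one observation changes each normalized sum by $O(1/(nb))$, which is negligible. The biases of $\hat H_i^0$, $\hat f_i$ and $\nabla\hat f_i$ are $O(n^{-1/2})$.

This gives the bounds on $\max_ie_i$ and $N_*$, and $\max_i|\hat f_i-f|=O_p(sh_1\sqrt{\log n})=o_p(\delta)$. It also gives the bound on $D_i$, because centering given $\mathbf X$ at most doubles the expected supremum.

Given $X_i$, the first bound in (F1) applies with $U=|K_h(X_i-\cdot)|$. Since $\mathbb E(P_nU^2)^2\lesssim h^{-2d}$, we obtain the fourth moment in (a). The mean squared errors in (c) follow from the biases above and the variances of independent sums.

It remains to prove the expansion in (b). Put $T_i=\mathbb E[\hat H_i^0|\mathbf X]-H(X_i,\cdot)$. By (a), uniformly in $i$, $T_i=O_p(r)$ and $|T_i'''|\lesssim1+N_*/N=O_p(1)$ on $\mathcal Y$. By (F4), $T_i'=O_p(r^{2/3})$ on $\mathcal Y$, and $T_i'=0$ outside. Since $\mathbb E[\hat H_i'|\mathbf X]=\bar H'+\bar T_i'$, the expansion follows. ∎

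**Proof of Lemma 2.** Either condition on $(i,\tau)$ forces $f\gtrsim\delta$. Indeed $p_\tau\le C_0f$, while $|\hat H_i'|\lesssim f+o_p(\delta)$ by (4) and Lemma 1(b). Also $\max_ie_i=o_p(\delta\lambda)$. Hence $\hat H_i(\infty)>0$, and continuity gives $\hat H_i(\hat Q_i)=\tau\hat H_i(\infty)$.

For $y\notin\mathcal Y_0$,

$$|\hat H_i(y)-\tau\hat H_i(\infty)|\ge f(\varepsilon/2-Ch_0)-Ce_i>0.$$

So $\hat Q_i\in\mathcal Y_0$. Then (4) and Lemma 1 give

$$|H(\hat Q_i)-H(q_\tau)|\lesssim e_i,\qquad\hat H_i'(\hat Q_i)=H'(\hat Q_i)+O_p(\varrho).$$

Put $a=\max\{H'(q_\tau),H'(\hat Q_i)\}$ and $\Delta=|\hat Q_i-q_\tau|$. Under either condition $a\ge\delta/2$. Also $a\ge fm$, so $a/f\gtrsim\lambda$.

Between $q_\tau$ and $\hat Q_i$, the function $H'$ is nonnegative and has Lipschitz constant $\lesssim f$. Integrating from the endpoint at which it equals $a$ gives

$$e_i\gtrsim|H(\hat Q_i)-H(q_\tau)|\gtrsim a\min(\Delta,\ a/f).$$

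Since $a^2/f\gtrsim\delta\lambda\gg e_i$, the minimum must be $\Delta$. Therefore $\Delta\lesssim e_i/a$, and $|H'(\hat Q_i)-p_\tau|\lesssim f\Delta\lesssim e_i/\lambda=O_p(\varrho)$. ∎

**Proof of Lemma 3.** The difference between the two sides is $\sqrt n\,U(\tau)$, where

$$U(\tau)=\frac1{n(n-1)}\sum_{i\ne j}\big\{a_\tau(X_i,Z_j)-\mathbb E[A_i|X_i]-\pi_\tau(Z_j)+\mathbb E\pi_\tau\big\}.$$

Two summands are uncorrelated unless they involve the same pair of indices. Hence $\mathbb E|U|^2\lesssim n^{-2}\mathbb E|a_\tau|^2$, and likewise $\mathbb E|\partial_\tau U|^2\lesssim n^{-2}\mathbb E|\partial_\tau a_\tau|^2$. The fundamental theorem of calculus gives

$$\sup_\tau|U|^2\lesssim\int_{\mathcal T}\big(|U|^2+|\partial_\tau U|^2\big)d\tau.$$

By (5), the right side has expectation $o(1/n)$. ∎

## REFERENCES

Bahadur, R. R. (1966) A note on quantiles in large samples. *Annals of Mathematical Statistics* 37, 577–580.

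Chaudhuri, P., K. Doksum & A. Samarov (1997) On average derivative quantile regression. *Annals of Statistics* 25, 715–744.

Chernozhukov, V., D. Chetverikov & K. Kato (2014) Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42, 1564–1597.

Hansen, B. E. (2008) Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.

Janson, S. (2004) Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 234–248.

Lavergne, P. & Q. H. Vuong (1996) Nonparametric selection of regressors: The nonnested case. *Econometrica* 64, 207–219.

Lee, Y.-Y. (2022) Nonparametric weighted average quantile derivative. *Econometric Theory* 38, 497–535.

Nolan, D. & D. Pollard (1987) U-processes: Rates of convergence. *Annals of Statistics* 15, 780–799.

Pakes, A. & D. Pollard (1989) Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1027–1057.

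Powell, J. L., J. H. Stock & T. M. Stoker (1989) Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Sherman, R. (1994) Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Annals of Statistics* 22, 439–459.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. & J. A. Wellner (1996) *Weak Convergence and Empirical Processes*. Springer.
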